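# A Diagonal Permittivity Matrix Makes Yee's Scheme Second-Order Accurate for the Bands of Rough Reciprocal Dielectric Crystals

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fast nullspace free eigensolver for three dimensional photonic crystals rests on Yee's scheme with a positive diagonal permittivity matrix. Such a matrix is generally thought to exclude full anisotropy and to lose one order of accuracy at curved interfaces. We prove that neither limitation is intrinsic. Let the permeability be constant, and let the permittivity be any periodic, bounded measurable, real symmetric and uniformly positive tensor. On sufficiently fine dyadic refinements of a grid fitted to the Bravais lattice, we construct a positive diagonal matrix for which each resolved eigenvalue $\lambda$ has relative error $O(h^2(1+\lambda))$, uniformly in the wave vector. There is no logarithmic loss, and the constant does not depend on the geometry of the medium. The matrix is independent of the wave vector and is determined by local electrostatic problems. Its entries are of order $h^7$ to $h^{-7}$, so we also supply an FFT-based preconditioner that makes the inner linear systems uniformly well conditioned. The result is theoretical, and its constants are large.

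## 1. Introduction

The optical behavior of a photonic crystal (PhC), including its gaps and topological invariants, is read from its band structure. For a three dimensional PhC with Bravais lattice $\mathbb L$ and constant permeability $\mu$, the bands $\lambda_1(\mathbf k)\le\lambda_2(\mathbf k)\le\cdots$ are the positive eigenvalues $\lambda=\omega^2$ of the Maxwell eigenvalue problem (MEP)

$$\nabla\times\mu^{-1}\nabla\times\boldsymbol E=\lambda\varepsilon\boldsymbol E,\qquad \boldsymbol E(\mathbf x+\mathbf a)=e^{\imath2\pi\mathbf k\cdot\mathbf a}\boldsymbol E(\mathbf x),\quad \mathbf a\in\mathbb L. \tag{1}$$

We assume only that $\varepsilon$ is measurable and $\mathbb L$-periodic, with

$$\varepsilon(\mathbf x)=\varepsilon(\mathbf x)^\top\in\mathbb R^{3\times3},\qquad 0<\varepsilon_-I\le\varepsilon(\mathbf x)\le\varepsilon_+I. \tag{2}$$

Curved interfaces, corners, full anisotropy and structure below the grid scale are all allowed.

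Yee's scheme [21] turns (1) into a generalized eigenvalue problem $\mathcal AE=\lambda\mathcal BE$. Extending [10], Huang, Li, Li, Lin, Lin and Tian [11] diagonalized $\mathcal A$ by FFTs for all fourteen Bravais lattices and removed its nullspace. Their matrix $\mathcal B$ is positive diagonal and consists of samples of $\varepsilon$. They give no estimate of the discretization error and leave anisotropic crystals to future work.

The scheme is of second order for smooth fields [17], but sampling or scalar averaging of a discontinuous $\varepsilon$ is observed to give first order. The established remedies abandon the diagonal structure. Subpixel smoothing [7, 14] uses full tensors even between isotropic materials. Bauer, Werner and Cary [2] observe second order on the Yee grid with a nonsymmetric matrix, whose symmetrization returns to first order [20]. Jin and Xie [12] treat anisotropy with a positive definite nondiagonal matrix. A local consistency analysis [19] also predicts the loss of one order. For measurable coefficients, localized orthogonal decomposition [8, 16] gives convergence rates, but it changes the stiffness matrix and uses stencils of logarithmic width. We know of no earlier second-order theorem with diagonal $\mathcal B$, even for a lattice of spheres.

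In this paper we prove such a theorem for every medium satisfying (2), on fine dyadic grids fitted to $\mathbb L$. A positive diagonal $\mathcal B$ is a resistor network on the grid edges, and there are three obstacles to finding the right one. Its conductances must be positive. It must fit into a cubic grid, although exact coarse-graining produces interactions of every range. Finally, it is driven by a field with nonzero curl, so the areas enclosed by its wires affect the bands at first order.

Our $\mathcal B$ has high contrast and is not a local average of $\varepsilon$. We approximate eigenvalues and magnetic fields, but not point values of $\boldsymbol E$, so there is no conflict with [19].

Several ingredients have precedents. We coarse-grain by a Gaussian block-spin transformation [3], a relative of [16]. Removing terms proportional to the equation by a change of unknowns is familiar from lattice field theory [15]. Positive networks approximating scalar diffusions appear in [18] and, in the plane, in [6]. The use of the third dimension to lay disjoint wires and create nonlocal interactions goes back to [13] and [4].

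The argument proceeds in the following steps.

- Sec. 2 fixes the discretization and states the main theorem.
- Sec. 3 shows that an exact coarse-graining $L$ of $-\nabla\cdot\varepsilon\nabla$ has positive conductances.
- Sec. 4 transforms $L$ into a hierarchical network with a bounded number of wires through each cell. This is the central step.
- Sec. 5 couples that network to the vector potential.
- Sec. 6 lays it out on the Yee grid and cancels the first-order error with coils.
- Sec. 7 estimates eigenvalues and eigenspaces.
- Sec. 8 treats the inner linear systems, and Sec. 9 concludes.

As for notation, $K^\top$ and $K^*$ are the transpose and the adjoint, $\mathbf 1$ is the constant sequence, and $\langle x\rangle=1+|x|$. The dual lattice is $\mathbb L^*=\{\mathbf k:\mathbf k\cdot\mathbb L\subset\mathbb Z\}$. A *Bloch* field or sequence obeys the quasi-periodicity in (1). Its norms and energies are taken over one period, and $\|\cdot\|$ is the $L^2$ or $\ell^2$ norm. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they are independent of $h$ and $\mathbf k$, and depend on $\varepsilon$ only through $\varepsilon_\pm$.

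## 2. Grid, discrete MEP and main theorem

In [11] the lattice vectors $\mathbf a_1,\mathbf a_2,\mathbf a_3$ are represented by integer vectors such as $(n_1,0,0)$, $(m_1,n_2,0)$, $(m_2,m_3,n_3)$. Fix one such triple, and let $F$ be the linear map sending it to $\mathbf a_1,\mathbf a_2,\mathbf a_3$. After pulling (1) back by $F$, we have $\mathbb L\subset\mathbb Z^3$, condition (2) holds with new bounds, and $\mu^{-1}$ becomes a constant real positive definite matrix $\nu$.

We use the grids $h\mathbb Z^3$, where $1/h$ is a power of two. Let $n$ be the number of nodes per period, and let $\mathcal G$ and $\mathcal C$ be Yee's gradient and curl with Bloch conditions. Let $\mathcal N$ act on face fields by multiplication with $\nu$, where each off-diagonal term uses the mean of the four nearest values of the required component. The discrete MEP is

$$\mathcal AE=\lambda^h\mathcal BE,\qquad \mathcal A=\mathcal C^*\mathcal N\mathcal C. \tag{3}$$

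If $F$ is diagonal, a diagonal rescaling gives exactly the problem of [11]. This can be arranged, for example, for the three cubic lattices and the hexagonal lattice. In other cases [11] rounds the lattice to an orthogonal grid, which perturbs it by $O(h)$. The constant-coefficient matrix $\mathcal N$ avoids this rounding.

The FFT matrix $T$ of [11] reduces $\mathcal A$ to $3\times3$ blocks. For $\mathbf k\notin\mathbb L^*$ we have $\ker\mathcal A=\operatorname{ran}\mathcal G$ and $\mathcal A=\mathcal Q_r\Lambda_r\mathcal Q_r^*$, with $\mathcal Q_r^*\mathcal Q_r=I_{2n}$ and $\Lambda_r$ positive diagonal. The positive eigenvalues $\lambda_1^h\le\dots\le\lambda_{2n}^h$ of (3) are those of the nullspace free matrix

$$\mathcal A_r=\Lambda_r^{1/2}\mathcal Q_r^*\mathcal B^{-1}\mathcal Q_r\Lambda_r^{1/2}.$$

**Theorem 1.** *Fix $\mathbb L$, $\nu$, $\varepsilon_\pm$ and $\eta\in(0,1)$. There are $c,C,h_0>0$, depending only on these data, with the following property. For every measurable periodic $\varepsilon$ satisfying (2) and every dyadic $h\le h_0$, there is a diagonal matrix $\mathcal B$, independent of $\mathbf k$, such that $ch^7\le\mathcal B\le Ch^{-7}$ and:*

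*(a) If $\mathbf k\notin\mathbb L^*$ and $h^2\lambda_j(\mathbf k)\le c$, then*

$$|\lambda_j^h(\mathbf k)-\lambda_j(\mathbf k)|\le Ch^2\lambda_j(\mathbf k)\,\bigl(1+\lambda_j(\mathbf k)\bigr).$$

*(b) The entry of $\mathcal B$ on an edge depends on $\varepsilon$ only within distance $h^{1-\eta}$ of that edge.*

*(c) For $\mathbf k\notin\mathbb L^*$, applying $\mathcal A_r^{-1}$ takes $O(n\log n)$ operations and one solve with $\mathcal G^*\mathcal B\mathcal G$. There is a matrix $\mathcal P$ with $c\mathcal P\le\mathcal G^*\mathcal B\mathcal G\le C\mathcal P$ whose inverse can be applied in $O(n\log n)$ operations.*

Eigenvalues are counted with multiplicity, so (a) also excludes spurious and missing bands in the resolved range. Being uniform, it passes to the limit as $\mathbf k$ approaches $\mathbb L^*$.

For the proof put $\delta=Mh$, where $M$ is a power of two, independent of $h$, to be chosen in Sec. 6. **From now on we take $\delta$ as the unit of length.** The *coarse grid* is $\mathbb Z^3$, the Yee grid is $M^{-1}\mathbb Z^3$, we have $\mathbb L\subset\delta^{-1}\mathbb Z^3$, and eigenvalues are multiplied by $\delta^2$. We assume that $\delta$ is small and fix $p=\max(20,1+5/\eta)$.

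## 3. Averaged Green matrices

Periodicity is not needed in this section or the next. Let $\mathcal L=-\nabla\cdot\varepsilon\nabla$, let $Q_x$ be the unit cube centered at $x\in\mathbb Z^3$, and set $(\Pi u)_x=\int_{Q_x}u$. For $\ell\ge1$ define the real symmetric matrix

$$P_\ell=\sigma\ell^{-2}\,\Pi\bigl(\mathcal L+\sigma\ell^{-2}\Pi^*\Pi\bigr)^{-1}\Pi^*.$$

The operator being inverted is coercive on $H^1(\mathbb R^3)$ by Poincaré's inequality on the cubes. Its averaging term prevents a direct use of the maximum principle. Nevertheless, $P_\ell$ is positive when $\sigma$ is small.

We use three classical facts. First, integration of Aronson's heat kernel bounds [1] shows that the Green function of $\mathcal L+s^2$, $s\ge0$, lies between $c|x-y|^{-1}e^{-Cs|x-y|}$ and $C|x-y|^{-1}e^{-cs|x-y|}$. The other two are the interior Harnack inequality and Hölder estimate for $\mathcal L+v$ on a ball of radius $r$, whose constants depend only on $\varepsilon_\pm$ and $r^2\|v\|_\infty$ [9, Theorems 8.20 and 8.22].

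**Lemma 1.** *There are $\sigma,\alpha\in(0,\frac14]$, depending only on $\varepsilon_\pm$, such that for all $\ell\ge1$ we have $P_\ell\mathbf 1=\mathbf 1$ and*

$$c\ell^{-3}e^{-C|x-y|/\ell}\le(P_\ell)_{xy}\le C\ell^{-2}\langle x-y\rangle^{-1}e^{-c|x-y|/\ell}. \tag{4}$$

*Moreover, $J=P_\ell^2$ satisfies, for $|x-x'|\le\ell$,*

$$J_{xy}\le C\ell^{-3}e^{-c|x-y|/\ell},\qquad |J_{xy}-J_{x'y}|\le C\Bigl(\frac{|x-x'|}{\ell}\Bigr)^{\alpha}\ell^{-3}e^{-c|x-y|/\ell}. \tag{5}$$

*Proof.* Fix $y$. For measurable $v$ with $\sigma\le v\le1/\sigma$, let

$$u_v=(\mathcal L+\sigma\ell^{-2}v)^{-1}1_{Q_y}>0.$$

The potential lies in $(0,1]$. Hence $\sup_{Q_x}u_v\le C_H\inf_{Q_x}u_v$ for all $x$, with $C_H$ depending only on $\varepsilon_\pm$. For cubes not touching $Q_y$ this is Harnack's inequality. For the others it follows from the Green function bounds and $(\mathcal L+1)^{-1}1_{Q_y}\le u_v\le\mathcal L^{-1}1_{Q_y}$.

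Choose $\sigma\le1/C_H$. Then $v\mapsto(\Pi^*\Pi u_v)/u_v$ maps the convex, weak-$*$ compact and metrizable set $\{\sigma\le v\le1/\sigma\}$ into itself. This map is weak-$*$ continuous. Indeed, the $u_v$ are bounded in $H^1$ and locally in a Hölder space, so weak-$*$ convergence of $v$ gives locally uniform convergence to the corresponding positive solution.

The Schauder–Tychonoff theorem gives a fixed point. There $u=u_v$ solves

$$(\mathcal L+\sigma\ell^{-2}\Pi^*\Pi)u=1_{Q_y},$$

so $(P_\ell)_{xy}=\sigma\ell^{-2}(\Pi u)_x$. Comparison with the constant potentials $\sigma^2\ell^{-2}$ and $\ell^{-2}$ proves (4). Testing the equation with expanding cutoffs gives $\sigma\ell^{-2}\int u=1$, and therefore $P_\ell\mathbf 1=\mathbf 1$.

For $1\le|x-x'|\le\ell$ we also have

$$|(P_\ell)_{xy}-(P_\ell)_{x'y}|\le C\ell^{-2}|x-x'|^\alpha\bigl(\langle x-y\rangle^{-1-\alpha}+\langle x'-y\rangle^{-1-\alpha}\bigr)e^{-c|x-y|/\ell}.$$

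If $|x-y|\le10|x-x'|$, this follows from (4). Otherwise apply the Hölder estimate to $u$ on the ball about $x$ of radius $\min(|x-y|/2,5\ell)$. Finally, Cauchy–Schwarz gives, for $0\le s\le\frac14$,

$$\sum_z\langle x-z\rangle^{-1-s}\langle z-y\rangle^{-1}e^{-c(|x-z|+|z-y|)/\ell}\le C\ell^{1-s}e^{-c|x-y|/(2\ell)}.$$

The cases $s=0$ and $s=\alpha$ prove (5). □

Define

$$L=\sigma(I-P_1),\qquad X_\ell=\sigma^{-1}\bigl(I+(\ell^2-1)P_\ell\bigr).$$

Then $0\le L\le2$, and solving the Euler–Lagrange equation shows that

$$\langle LU,U\rangle=\min_u\Bigl(\|\varepsilon^{1/2}\nabla u\|^2+\sigma\|\Pi u-U\|^2\Bigr). \tag{6}$$

The resolvent identity reads $\ell^2P_\ell-P_1=(\ell^2-1)P_\ell P_1$, with an analogous formula for any two scales. Thus all these matrices commute, and

$$I-P_\ell=X_\ell L,\qquad L-\sigma\ell^{-2}(I-P_\ell)=(1-\ell^{-2})LX_\ell L. \tag{7}$$

## 4. Reduction of $L$ to a hierarchical network

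A *network* is a real symmetric matrix $K$ on $\mathbb Z^3$ with $K\mathbf 1=0$. Its *weights* are the numbers $-K_{xy}$, $x\ne y$, which may have either sign. When we delete a weight, we adjust the diagonal to keep $K\mathbf 1=0$.

By Lemma 1, $L$ has positive, exponentially decaying weights. Truncating it with error $\delta^2$ would leave a growing number of wires in every cell. We instead move its tail to increasingly sparse sublattices

$$\mathbb S(d)=(d/2+d\mathbb Z)^3,\qquad d=2,4,8,\dots.$$

We need two matrix norms:

$$\|K\|_\ell=\sup_x\sum_y(|K_{xy}|+|K_{yx}|)e^{|x-y|/\ell},$$

$$[K]_\ell=\sup_z\sum_{|x-z|\le\ell}\ \sum_y(|K_{xy}|+|K_{yx}|)e^{|x-y|/\ell}.$$

At scale $\ell$, we say that $K$ has *size* $t$ if $\|K\|_{C\ell}\le Ct$, and *mass* $t$ if $[K]_{C\ell}\le Ct$. In these two definitions $C$ depends only on $\varepsilon_\pm$. The following rules hold.

- Mass $t$ implies size $t$, and size $t$ implies mass $\ell^3t$.
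- A product of matrices of sizes $t,t'$ has size $tt'$.
- A product, in either order, of a matrix of size $t$ and one of mass $t'$ has mass $tt'$.
- $[K]_{\ell'}\le C(\ell'/\ell)^3[K]_\ell$ for $\ell'\ge\ell$.

For the third rule, split the intermediate index into cubes of side $\ell$ and use half of the exponential decay to sum over the cubes.

**Theorem 2.** *There are powers of two $\kappa$, $1/\theta$ and $\ell_1$, depending only on $\varepsilon_\pm$ and $p$, with $\kappa\ge2$ and $\theta\ell_1\ge2$, such that the following holds with $\ell_i=\kappa^{i-1}\ell_1$. For every $N\ge1$ there are real matrices $X=X^\top$ and $Y$, with $Y\mathbf 1=0$, and networks $S_0,\dots,S_N,R_{N+1}$ satisfying*

$$(I-Y)^\top(L-LXL)(I-Y)=S_0+\dots+S_N+R_{N+1}. \tag{8}$$

*With constants independent of $N$:*

*(i) The weights of $S_0$ lie in $[c,C]$ for $|x-y|\le\ell_1$ and vanish otherwise.*

*(ii) For $i\ge1$, the weights of $S_i$ lie in $[c\ell_i^{-p},C\ell_i^{-p}]$ when $x,y\in\mathbb S(\theta\ell_i)$ and $|x-y|\le\ell_i/\theta$, and vanish otherwise.*

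*(iii) $[R_{N+1}]_{\ell_{N+1}}\le\ell_{N+1}^{-p}$.*

*(iv) The absolute row and column sums of $X$ and $Y$ are at most $\frac12$, and $\sum_{y:|y-x|\ge d}(|X_{xy}|+|Y_{xy}|)\le Cd^{3-p}$ for $d\ge1$.*

*All these matrices inherit any period of $\varepsilon$ that lies in $\theta\ell_N\mathbb Z^3$.*

*Proof.* Put $\tau_i=\ell_i^{-p}$. We choose $\kappa,\theta,\ell_1$ at the end. The constants in Steps 1–4 do not depend on them.

**Step 1. A reserve of positive weights.** If $[R]_\ell\le\tau$ and $J=P_\ell^2$, then (5) gives

$$|(JRJ)_{xy}|\le C\tau\ell^{-6}e^{-c|x-y|/\ell}.$$

By the lower bound in (4), we can fix $b,\gamma\ge1$, depending only on $\varepsilon_\pm$, so that the weights of $\gamma\tau\ell^{-3}(I-P_{b\ell})$ are at least twice this bound. Set

$$H_i=\gamma\tau_i\ell_i^{-3}(I-P_{b\ell_i}),\qquad t_i=\frac{\gamma b^2\tau_i}{\sigma\ell_i},$$

$$L_i=\Bigl(1-\sum_{j=1}^Nt_j\Bigr)L+H_1+\dots+H_i.$$

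At scale $\ell_i$, the matrix $H_i$ has mass $\tau_i$. By (7), $L_i=g_iL$, where $g_i$ is symmetric, commutes with $L$, and $g_i-I$ has size $1/\ell_1$. Also by (7),

$$L_N=L-LXL,\qquad X=\sum_{i=1}^Nt_i\bigl(1-(b\ell_i)^{-2}\bigr)X_{b\ell_i}.$$

**Step 2. The induction.** We construct $Y_i$ with $Y_i\mathbf 1=0$ so that, with $Z_i=Y_1+\dots+Y_i$,

$$(I-Z_i)^\top L_i(I-Z_i)=S_0+\dots+S_i+R_{i+1}, \tag{9}$$

$$[R_{i+1}]_{\ell_{i+1}}\le\tau_{i+1},\qquad \|Y_i\|_{\ell_{i+1}}\le\ell_i^{3-p}. \tag{10}$$

Start with $Z_0=0$. Obtain $S_0$ from $L_0$ by deleting the weights of pairs farther apart than $\ell_1$. For large $\ell_1$ the remainder satisfies $[R_1]_{\ell_1}\le C\ell_1^3e^{-c\ell_1}\le\tau_1$.

Suppose that step $i-1$ is complete. Write $\ell=\ell_i$, $\tau=\tau_i$, $J=P_\ell^2$ and $Z=Z_{i-1}$. By (10), $Z$ has size $1/\ell_1$.

**Step 3. Moving the weights to a sublattice.** The network $K=JR_iJ+H_i$ has mass $\tau$. By Step 1, its weights are at least half those of $H_i$.

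Let $\pi(x)$ be the point of $\mathbb S(\theta\ell)$ in the same cube of the partition $\theta\ell(\mathbb Z^3+[0,1)^3)$ as $x$. Put $(\Theta U)_x=U_{\pi(x)}$. Then $\Theta^\top K\Theta$ is the network obtained by moving each endpoint $x$ to $\pi(x)$. It has positive weights on $\mathbb S(\theta\ell)$ and mass $\tau$.

Define $S_i$ by deleting from it the pairs farther apart than $\ell/\theta$. The deleted part has mass $e^{-c/\theta}\tau$.

The difference $\Delta=K-\Theta^\top K\Theta$ has mass $\tau$, and it becomes small after smoothing. By (5), $\Theta J$ has size $1$ and $J-\Theta J$ has size $\theta^\alpha$. Hence

$$J\Delta J=(J-\Theta J)^\top KJ+(\Theta J)^\top K(J-\Theta J)$$

has mass $\theta^\alpha\tau$.

**Step 4. Smoothing by a change of unknowns.** Set

$$Y_i=\tfrac12(I+P_\ell)X_\ell(R_i+\Delta)(I+J).$$

Then $Y_i\mathbf 1=0$, and $Y_i$ has size $\ell^2\tau$. By (7),

$$LY_i=\tfrac12(I-J)(R_i+\Delta)(I+J).$$

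Thus $LY_i$ has mass $\tau$, without the factor $\ell^2$. Adding the transpose gives $LY_i+Y_i^\top L=(R_i+\Delta)-J(R_i+\Delta)J$, and so

$$R_i+H_i-LY_i-Y_i^\top L=\Theta^\top K\Theta+J\Delta J.$$

Put $\Xi=\bigl(I-(I-Z)^\top g_i\bigr)LY_i$. Expanding the left side of (9), we find that (9) holds with

$$\begin{aligned}R_{i+1}={}&(\Theta^\top K\Theta-S_i)+J\Delta J\\&+\bigl((I-Z)^\top H_i(I-Z)-H_i\bigr)+\Xi+\Xi^\top+Y_i^\top g_iLY_i.\end{aligned}$$

By (9), this is a network. Each term on the second line has mass $\tau/\ell_1$, because it contains a factor $H_i$, $LY_i$ or $(LY_i)^\top$ together with a factor of size $1/\ell_1$.

**Step 5. Choice of constants.** We have shown that, for some $C_*$ depending only on $\varepsilon_\pm$,

$$[R_{i+1}]_{C_*\ell}\le C_*(\theta^\alpha+\ell_1^{-1})\tau,\qquad \|Y_i\|_{C_*\ell}\le C_*\ell^{2-p}.$$

Choose $\kappa\ge C_*$. Then take $\theta$ small and $\ell_1$ large, so that $C\kappa^3(\theta^\alpha+\ell_1^{-1})\le\kappa^{-p}$ and $\ell_1\ge\max(C_*,2/\theta)$. This proves (10) and closes the induction.

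Take $Y=Z_N$. We obtain (8) and (iii). Statement (i) follows from (4). The upper bound in (ii) follows from the mass of $K$, and the lower bound from summing (4) over two cubes of side $\theta\ell_i$. The $i$-th summand of $X$ has size $\ell_i^{1-p}$. Summing this and (10) over the geometric scales gives (iv) for large $\ell_1$. □

We now fix $N$ as the least integer with

$$\ell_{N+1}^{1-p}\le\delta^2. \tag{11}$$

For small $\delta$ we have $N\ge1$, and $\theta\ell_N$ divides $1/\delta$. All the matrices above are therefore $\mathbb L$-periodic.

## 5. Coupling to the vector potential

Fix $\mathbf k\notin\mathbb L^*$. For a Bloch field $\mathbf A$ define

$$m(\mathbf A)=\min_\phi\|\varepsilon^{1/2}(\mathbf A+\nabla\phi)\|^2,$$

where $\phi$ ranges over Bloch functions in $H^1$. The bands depend on $\varepsilon$ only through this form.

Let $\mathbf A\in H^2$ and $\mathbf b=\nabla\times\mathbf A$. For a coarse edge $e$, let $A_e=\int_e\mathbf A$, and let $\mathbf b_e$ be the mean of $\mathbf b$ on the cube centered at the initial point of $e$. With $G$ the coarse gradient and $U$ a Bloch sequence, the edge voltages are

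$$V=A+GU.$$

Choose monotone lattice paths $\gamma_{xy}$ from $x$ to $y$, compatibly with translations and reversal. Let $V_{xy}$ be the signed sum of $V$ along $\gamma_{xy}$.

**Lemma 2.** *There is a real symmetric periodic matrix $q$ on the coarse edges, independent of $\mathbf k$, such that $|q_{ee'}|\le C\langle e-e'\rangle^{3-p}$, the matrix $G^\top qG$ equals (8), and*

$$\Bigl|\min_U\langle qV,V\rangle-m(\mathbf A)\Bigr|\le C\|\mathbf A\|_{H^2}\|\nabla^2\mathbf A\|.$$

*Proof.* Let $\mathcal I_0$ be trilinear interpolation and $\mathcal I_1$ lowest-order edge element interpolation on the coarse grid, so that $\mathcal I_1G=\nabla\mathcal I_0$. Since $\Pi\mathcal I_0-I$ has finite range and annihilates constants, it equals $DG$ for a real translation-invariant matrix $D$ of finite range. Define

$$\langle q^0V,V\rangle=\min_\psi\Bigl(\|\varepsilon^{1/2}(\mathcal I_1V+\nabla\psi)\|^2+\sigma\|\Pi\psi+DV\|^2\Bigr), \tag{12}$$

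first on $\mathbb R^3$. The form of $\mathcal L+\sigma\Pi^*\Pi$ stays coercive after conjugation by $e^{c|x-z|}$ for small $c$, which is the Combes–Thomas argument [5]. Hence the minimizer for a single edge decays exponentially in $H^1$, and so do the entries of $q^0$. By superposition, (12) also holds for Bloch data.

Substituting $u=\mathcal I_0U+\psi$ and using (6) gives

$$G^\top q^0G=L,\qquad \min_U\langle q^0V,V\rangle=m(\mathcal I_1A).$$

For the second identity, note that $U$ can be chosen to make the penalty term vanish.

Put $\chi=\frac12\sum_i(\{x_i\}^2-\{x_i\})\,\partial_i\mathbf A_i\in H^1$, where braces denote the fractional part. The field $\mathbf A-\mathcal I_1A-\nabla\chi$ vanishes on each grid cell on which $\mathbf A$ is affine. By the Bramble–Hilbert lemma, its norm is at most $C\|\nabla^2\mathbf A\|$. Since $m^{1/2}$ is a bounded seminorm vanishing on gradients,

$$|m(\mathcal I_1A)-m(\mathbf A)|\le C\|\mathbf A\|_{H^2}\|\nabla^2\mathbf A\|.$$

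Now let $(\widetilde YV)_x=\sum_yY_{xy}V_{xy}$, so that $\widetilde YG=Y$, and set

$$q=(I-G\widetilde Y)^\top\bigl(q^0-q^0GXG^\top q^0\bigr)(I-G\widetilde Y).$$

Then $G^\top qG$ equals (8), and the decay of $q$ follows from Theorem 2(iv).

It remains to see that $q$ and $q^0$ have the same minimum. As $I-Y$ is invertible, $I-G\widetilde Y$ maps $A+\operatorname{ran}G$ onto itself. If $V_*$ minimizes $q^0$ on this set, then $G^\top q^0V_*=0$. The form of the middle factor at $V_*+GU$ is therefore

$$\langle q^0V_*,V_*\rangle+\langle LU,U\rangle-\langle XLU,LU\rangle.$$

This is minimal at $U=0$, since $0\le L\le2$ and $\|X\|\le\frac12$. □

The next lemma describes the effect of changing the path of a wire. For a closed path $\gamma$, let $\mathbf v(\gamma)=\frac12\oint_\gamma\mathbf x\times d\mathbf x$ be its vector area. Write

$$\rho=\|V\|\,\|\nabla\mathbf b\|+\|\mathbf b\|_{H^1}^2.$$

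**Lemma 3.** *Consider a periodic family of terms $t\,|V_{xy}+\oint_\gamma\mathbf A|^2$, with $t$ real and $\gamma$ a closed path on the Yee grid. Assign to each a number $d\ge1$ such that $\gamma$ and $\gamma_{xy}$ have length at most $d$ and stay within distance $d$ of $x$. Suppose that, for each $x$ and $d_0\ge1$, the terms starting at $x$ with $d\ge d_0$ satisfy $\sum|t|\le C_0d_0^{-10}$. Then*

$$\sum t\Bigl|V_{xy}+\oint_\gamma\mathbf A\Bigr|^2=\sum t|V_{xy}|^2+2\Re\sum_e\overline{V_e}\,\mathbf s_e\cdot\mathbf b_e+O(\rho),$$

*where the $\mathbf s_e\in\mathbb R^3$ are periodic, depend only on the family, and satisfy $|\mathbf s_e|\le CC_0$ with $C$ absolute. The constant in $O(\rho)$ may depend on $M$ and $C_0$.*

*Proof.* The path $\gamma$ bounds a surface made of $O(M^2d^2)$ grid faces in a ball $B$ of radius $Cd$ about $x$. Stokes' theorem and the trace and Poincaré inequalities give, for $e\in\gamma_{xy}$,

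$$\oint_\gamma\mathbf A=\mathbf v(\gamma)\cdot\mathbf b_e+O\bigl(d^3\|\nabla\mathbf b\|_{L^2(B)}\bigr),\qquad |\mathbf v(\gamma)|\le d^2.$$

Expand the square and write $V_{xy}=\sum\pm V_e$. Let $\mathbf s_e$ be the sum of the corresponding vectors $\pm t\,\mathbf v(\gamma)$.

Group the terms by dyadic values of $d$. Each group contributes at most $CC_0d^3d^{-10}d^2$ to $|\mathbf s_e|$. The balls $B$ overlap $O(d^3)$ times, so the group contributes $O(d^{-10}d^6d^3\rho)$ to the error. Both series converge. □

**Corollary 1.** *Let $w^i_{xy}$ be the weights of $S_i$. There are periodic $\mathbf s_e\in\mathbb R^3$, bounded independently of $M$ and $N$, such that*

$$\langle qV,V\rangle=\sum_{i=0}^N\sum_{\{x,y\}}w^i_{xy}|V_{xy}|^2+2\Re\sum_e\overline{V_e}\,\mathbf s_e\cdot\mathbf b_e+O(\rho+\delta^2\|V\|^2). \tag{13}$$

*Proof.* For $e=(x_0,x_1)$ and $e'=(y_0,y_1)$, polarization gives

$$\Re\,\overline{V_e}V_{e'}=-\tfrac12\sum_{i,j\in\{0,1\}}(-1)^{i+j}\,|V_{x_0y_0}-iV_e+jV_{e'}|^2.$$

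The expression inside the modulus is $V_{x_iy_j}$ plus the circulation of $\mathbf A$ around a loop of length $O(\langle e-e'\rangle)$. Multiply by $q_{ee'}$, sum, and apply Lemma 3, whose hypothesis holds because $p\ge20$. The terms without circulations add up to

$$-\tfrac12\sum_{x,y}(G^\top qG)_{xy}|V_{xy}|^2.$$

Insert (8). Since $|V_{xy}|^2\le C|x-y|\sum_{e\in\gamma_{xy}}|V_e|^2$, the contribution of $R_{N+1}$ is at most $C\ell_{N+1}[R_{N+1}]_{\ell_{N+1}}\|V\|^2$. By (11), this is $O(\delta^2\|V\|^2)$. □

## 6. Construction of the diagonal matrix $\mathcal B$

Write $\mathcal B_{ff}=Mc_f$, and call $c_f$ the conductance of the Yee edge $f=(f_-,f_+)$. With $A_f=\int_f\mathbf A$, the discrete counterpart of $m$ is

$$m_h(\mathbf A)=\min_\phi\sum_fc_f\,|A_f+\phi(f_+)-\phi(f_-)|^2.$$

**Part I. Wires.** For each pair with nonzero weight in $S_0$, take a *main wire* along $\gamma_{xy}$. For each such pair in $S_i$, $i\ge1$, take a main wire along a monotone path on the coordinate lines of $\mathbb S(\theta\ell_i)$. Make these choices, and orient the wires, periodically.

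A point on one of these lines has two coordinates congruent to $\theta\ell_i/2$ modulo $\theta\ell_i$. These residue classes are disjoint for different $i$, so a point lies on the lines of at most one level $i\ge1$. Each level has bounded range in units of its own spacing. Consequently, the number of main wires through any point is bounded independently of $N$.

For each coarse edge $e=(x,x')$ add six *coils*. A coil starts at $x$, runs $W$ times around a lattice square of side $\ell_0$, and then follows $e$. The six squares have as normals the six signed coordinate vectors $\mathbf n_1,\dots,\mathbf n_6$. The constants $\ell_0$ and $W$ are chosen in Part III.

**Part II. Layout on the Yee grid.** Form a graph with one *terminal* at each $x\in\mathbb Z^3$, and a separate vertex for each visit of a wire to a coarse point, its endpoints included. Join the vertices of each wire in order, and join its ends to their terminals. The number of vertices at each point is bounded.

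Fix $M$ as a sufficiently large power of two. Greedy coloring gives periodic labels $r_v\in\{0,\dots,M-1\}$ such that distinct vertices within maximum-norm distance $10$ have different labels. For a vertex $v$ at $x$, put

$$\mathbf p_v=x+\frac{r_v}{M}(1,1,1).$$

Represent $v$ by the *cross* formed by the two segments of length $4$ centered at $\mathbf p_v$ in the first and third coordinate directions. Represent an edge $v\to v'$ by the segment in the second direction from $((\mathbf p_{v'})_1,(\mathbf p_v)_2,(\mathbf p_v)_3)$ to $((\mathbf p_{v'})_1,(\mathbf p_{v'})_2,(\mathbf p_v)_3)$. Its endpoints lie on the two crosses.

There are no other intersections. Nearby crosses have different second coordinates modulo $1$. On the segment $v\to v'$, the first and third coordinates modulo $1$ are $r_{v'}/M$ and $r_v/M$. These values exclude every other nearby cross and segment.

Join $x$ to the center of its terminal by a monotone grid path. Then a wire from $x$ to $y$, followed by $\gamma_{yx}$, determines a closed path $\gamma$ on the Yee grid. Each step of the wire has length at most $6$, whatever the value of $M$.

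**Part III. Weights of the wires.** Let $2g>0$ be the lower bound in Theorem 2(i). Give each main wire its weight $w^i_{xy}$, except that the nearest-neighbor wires of $S_0$ receive $w^0_{xy}-g$. The six coils of $e$ receive weights $g_{e,1},\dots,g_{e,6}$ with sum $g$. Define

$$\mathcal W(U)=\sum_{\text{wires}}w\,\Bigl|V_{xy}+\oint_\gamma\mathbf A\Bigr|^2.$$

By Lemma 3, $\mathcal W$ has the expansion (13) with $\mathbf s_e$ replaced by

$$\mathbf s'_e+\sum_{j=1}^6g_{e,j}\mathbf v_{e,j}.$$

Here $\mathbf s'_e$ comes from the main wires and is bounded independently of $W$, $M$ and $N$. The $\mathbf v_{e,j}$ are the vector areas of the coils.

Each step of the layout changes a vector area by $O(1)$, so $\mathbf v_{e,j}=W\ell_0^2\mathbf n_j+O(W\ell_0)$ with an absolute constant. Fix $\ell_0$ so that this error is at most $W\ell_0^2/10$. The mean of the six vectors then has length at most $W\ell_0^2/10$. Their convex hull contains the ball of radius $(3^{-1/2}-\frac1{10})W\ell_0^2$ about zero.

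Distribute half of $g$ equally among the six coils and the other half freely. The sum $\sum_jg_{e,j}\mathbf v_{e,j}$ can then be any vector of length at most $gW\ell_0^2/10$. Thus a fixed $W$ suffices to arrange

$$\sum_jg_{e,j}\mathbf v_{e,j}=\mathbf s_e-\mathbf s'_e,\qquad g_{e,j}\ge g/12.$$

The constants are chosen in the order $\ell_0$, $W$, $M$, and none depends on $h$. We obtain

$$|\mathcal W(U)-\langle qV,V\rangle|\le C(\rho+\delta^2\|V\|^2). \tag{14}$$

**Part IV. Conductances.** Put $\beta=\delta^7$. Edges of terminal crosses receive conductance $1/\beta$. Edges outside the layout receive conductance $\beta$.

Consider a wire of weight $w$ whose path between its two terminal crosses has $r$ Yee edges. By Theorem 2, $rw\le c_0/2$ for a constant $c_0\ge1$. Give all edges of the wire conductance $c_0$, including the unused arms of its crosses, except for the last edge of the path. That edge receives

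$$\bigl(1/w-(r-1)/c_0\bigr)^{-1}\in[w,2w].$$

The series conductance of the wire is then exactly $w$. By the minimality of $N$, we have $w\ge c\ell_N^{-p}\ge c\delta^3$. Hence $ch^7\le\mathcal B\le Ch^{-7}$.

**Theorem 3.** *For every Bloch field $\mathbf A\in H^2$,*

$$m_h(\mathbf A)\le C\sum_f|A_f|^2, \tag{15}$$

$$|m_h(\mathbf A)-m(\mathbf A)|\le C\bigl(\|\mathbf A\|_{H^2}\|\nabla^2\mathbf A\|+\delta^2\|\mathbf A\|_{H^2}^2\bigr). \tag{16}$$

*Proof.* The terminal crosses are disjoint trees of bounded size. Choose $\phi$ supported on them so that the voltage vanishes on their edges and $\|\phi\|^2\le C\sum|A_f|^2$. All other conductances are bounded, which proves (15).

The nearest-neighbor main wires give $\mathcal W(U)\ge c\|V\|^2-C\|\mathbf b\|_{H^1}^2$, and $\mathcal W(0)\le C\|\mathbf A\|_{H^2}^2$. Together with (14), this shows that the minimizers of both $\mathcal W$ and $\langle qV,V\rangle$ satisfy $\|V\|\le C\|\mathbf A\|_{H^2}$. Moreover, $\|\mathbf b\|^2\le C\|\mathbf A\|\|\nabla^2\mathbf A\|$. Thus (14) and Lemma 2 prove (16) with $\min\mathcal W$ in place of $m_h$.

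By the series law, $\min\mathcal W$ is the least energy in the wires among potentials with zero voltage on all terminal edges. We compare it with $m_h$ in both directions.

Take a minimizer for $m_h$. Its voltages on terminal edges have norm at most $(\beta m_h)^{1/2}$. Changing $\phi$ on the terminals by a sequence of norm $C(\beta m_h)^{1/2}$ makes them zero. Hence

$$(\min\mathcal W)^{1/2}\le(1+C\beta^{1/2})\,m_h^{1/2}.$$

Conversely, take the potential realizing $\min\mathcal W$, with coarse values $U$. Extend it by $\phi=U_x$ at the unused nodes of $x+[0,1)^3$. Every wire has length $O(1/\delta)$, and $\sup|V_e|+\sup|\mathbf A|\le C\|\mathbf A\|_{H^2}$. So the voltage on every Yee edge is at most $C\delta^{-1}\|\mathbf A\|_{H^2}$. There are $O(\delta^{-3})$ edges per period, and therefore

$$m_h\le\min\mathcal W+C\beta\delta^{-5}\|\mathbf A\|_{H^2}^2.$$

Since $\beta=\delta^7$, estimate (16) follows. □

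Appendix A replaces the weights by locally computed ones. This preserves their bounds and (14), hence also Theorem 3, and proves Theorem 1(b).

## 7. Eigenvalues and eigenspaces

Let $\mathbb X$ be the space of divergence-free Bloch fields in $H^1$, and put $a(\mathbf A)=\|\nu^{1/2}\nabla\times\mathbf A\|^2$. The decomposition $\boldsymbol E=\mathbf A+\nabla\phi$ shows that the $\lambda_j$ are the min–max values of $a/m$ on $\mathbb X$. On this space,

$$\varepsilon_-\|\mathbf A\|^2\le m(\mathbf A)\le\varepsilon_+\|\mathbf A\|^2.$$

Edge integration maps Bloch fields with frequencies $\xi\in[-\pi M,\pi M)^3$ bijectively onto Yee edge fields, and it maps gradients onto discrete gradients. Let $\mathbb X_h\subset\mathbb X$ consist of the divergence-free fields with these frequencies. Then the $\lambda_j^h$ are the min–max values of $a_h/m_h$ on $\mathbb X_h$, where $a_h$ is the form of $\mathcal A$.

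The discrete curl gives the face averages of $\mathbf b$. Hence $a_h$ is obtained from $a$ by replacing $\nu$, at frequency $\xi$, with

$$\Sigma\bigl(\Gamma\nu\Gamma+(I-\Gamma^2)\operatorname{diag}\nu\bigr)\Sigma,$$

where $\Gamma$ and $\Sigma$ are diagonal, with

$$\Gamma_{ii}=\cos\frac{\xi_i}{2M},\qquad \Sigma_{ii}=\prod_{j\ne i}\frac{\sin(\xi_j/2M)}{\xi_j/2M}.$$

This matrix is uniformly positive definite and equals $\nu+O(|\xi|^2)$. Using also (15), we have on $\mathbb X_h$

$$|a_h(\mathbf A)-a(\mathbf A)|\le C\|\nabla^2\mathbf A\|^2,\qquad m_h(\mathbf A)\le C\|\mathbf A\|^2. \tag{17}$$

**Lemma 4.** *On the span of the first $j$ discrete eigenfields, $\|\nabla^2\mathbf A\|\le C\lambda_j^h\|\mathbf A\|$. On the span of the first $j$ exact eigenfields, the same holds with $\lambda_j$.*

*Proof.* Expansion in eigenfields gives $a_h(\mathbf A,\cdot)=m_h(\mathbf A',\cdot)$ with $m_h(\mathbf A')\le(\lambda_j^h)^2m_h(\mathbf A)$. Test with the negative Laplacian of $\mathbf A$, which belongs to $\mathbb X_h$. Cauchy–Schwarz and (17) yield

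$$c\|\nabla^2\mathbf A\|^2\le C\lambda_j^h\|\mathbf A\|\,\|\nabla^2\mathbf A\|.$$

In the exact case, test with Fourier truncations of the Laplacian and pass to the limit. □

*Proof of Theorem 1(a).* Suppose that $\lambda_j\le c$ in the present units. Let $\mathbf A$ lie in the span of the first $j$ exact eigenfields, and let $\mathbf A_h$ be its Fourier projection onto $\mathbb X_h$. By Lemma 4, $\|\mathbf A-\mathbf A_h\|\le C\lambda_j\|\mathbf A\|$, so the projection is injective on this span. By (16) and (17),

$$a_h(\mathbf A_h)\le(\lambda_j+C\lambda_j^2)\,m(\mathbf A),\qquad m_h(\mathbf A_h)\ge\bigl(1-C(\lambda_j+\delta^2)\bigr)m(\mathbf A).$$

The min–max principle gives $\lambda_j^h\le\lambda_j(1+C(\lambda_j+\delta^2))\le2\lambda_j$.

Next let $\mathbf A$ lie in the span of the first $j$ discrete eigenfields. Lemma 4, (16) and (17) give

$$a(\mathbf A)\le\lambda_j^h\,m_h(\mathbf A)+C(\lambda_j^h)^2m(\mathbf A)\le\lambda_j^h\bigl(1+C(\lambda_j+\delta^2)\bigr)m(\mathbf A). \tag{18}$$

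Thus $\lambda_j\le\lambda_j^h(1+C(\lambda_j+\delta^2))$. Returning to the original units, with $\delta=Mh$, proves (a). □

We return to the original units for the following consequence. Since $a$ is the magnetic energy, it says that the magnetic fields converge with order one.

**Corollary 2.** *Fix $\varepsilon$, $j$ and a compact set $\mathbb K\subset(\mathbb R^3/\mathbb L^*)\setminus\{0\}$ on which $\lambda_j<\lambda_{j+1}$. Let $\mathsf P$ and $\mathsf P_h$ be the $a$-orthogonal projections onto the first $j$ exact and discrete eigenfields. For small $h$, $\|\mathsf P-\mathsf P_h\|\le C_{\varepsilon,j,\mathbb K}\,h$ on $\mathbb K$. The exact and discrete eigenbundles over $\mathbb K$ are then isomorphic, and in particular their Chern numbers agree.*

*Proof.* Let $\mathsf K$ represent $m$ in the inner product $a$, so that its eigenvalues are $1/\lambda_i$. Applying (18) for each $i\le j$ gives $\operatorname{tr}(\mathsf P_h\mathsf K)\ge\operatorname{tr}(\mathsf P\mathsf K)-O(h^2)$. Expansion in the eigenbasis of $\mathsf K$ gives

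$$\operatorname{tr}(\mathsf P\mathsf K)-\operatorname{tr}(\mathsf P_h\mathsf K)\ge\tfrac12\bigl(\lambda_j^{-1}-\lambda_{j+1}^{-1}\bigr)\|\mathsf P-\mathsf P_h\|_{\rm HS}^2.$$

This proves the estimate.

By Theorem 1(a), the discrete gap is open on $\mathbb K$ for small $h$. Given a discrete eigenfield, multiply its Fourier coefficients by a continuous cutoff equal to $1$ for $|h\xi|\le1$ and to $0$ for $|h\xi|\ge2$, and then apply $\mathsf P$. This map is continuous and periodic in $\mathbf k$. By Lemma 4 and the estimate just proved, it changes a field by a relative amount $O(h)$. It is therefore a bundle isomorphism. □

## 8. Iterative solver for the nullspace free problem

In [11] the inner systems are controlled by the condition number of $\mathcal B$. That bound is of no use for our matrix, but its wire structure provides a substitute.

*Proof of Theorem 1(c).* Put $\mathcal K=\mathcal B-\mathcal B\mathcal G(\mathcal G^*\mathcal B\mathcal G)^{-1}\mathcal G^*\mathcal B$. Since $\mathcal G^*\mathcal K=0$, we have $\mathcal K=\mathcal Q_r\mathcal Q_r^*\mathcal K$. Since $\mathcal Q_r^*\mathcal G=0$, we have $\mathcal Q_r^*\mathcal B^{-1}\mathcal K\mathcal Q_r=I$. Hence

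$$\mathcal A_r^{-1}=\Lambda_r^{-1/2}\mathcal Q_r^*\mathcal K\mathcal Q_r\Lambda_r^{-1/2}.$$

Products with $\mathcal Q_r$ and $\mathcal Q_r^*$ cost $O(n\log n)$ by [11, Algorithms 1 and 2]. This proves the first assertion.

Up to a scalar factor, the form of $\mathcal G^*\mathcal B\mathcal G$ is $\mathcal E(\phi)=\sum_fc_f|\phi(f_+)-\phi(f_-)|^2$. Removing the last edge of every wire splits the layout into finite trees, one for each terminal. Attach the unused nodes to these trees by a periodic breadth-first search. This gives a spanning forest $\mathcal F$ in which the attaching paths have bounded length. With $\mathbf p_x$ the center of the terminal at $x$, define

$$\mathcal P(\phi)=\sum_{f\in\mathcal F}c_f|\phi(f_+)-\phi(f_-)|^2+\sum_{\{x,y\}:\,|x-y|=1}|\phi(\mathbf p_x)-\phi(\mathbf p_y)|^2.$$

Neighboring terminals are joined by short wires whose conductances are bounded below. Thus $\mathcal P\le C\mathcal E$.

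For the reverse bound, write the difference of $\phi$ on an edge outside $\mathcal F$ as a sum of differences along the forest and the coarse grid. There are two cases.

For the last edge of a wire of weight $w$ with $r$ edges, use the coarse route of that wire. The sum has $O(r)$ terms, each carrying a coefficient at least $1$ in $\mathcal P$. Since $rw\le C$ and only boundedly many wires pass through each point, Cauchy–Schwarz bounds the total contribution of these edges by $C\mathcal P$.

For an edge of conductance $\beta$, the sum contains boundedly many forest edges of conductance $\beta$, and each of those is used boundedly often. The other $O(1/\delta)$ terms contribute at most $C\beta\delta^{-2}\mathcal P$ per edge, hence at most $C\beta\delta^{-5}\mathcal P$ per period. Therefore $\mathcal E\le C\mathcal P$.

Finally, take as unknowns the forest differences and the values $\phi(\mathbf p_x)$. This change of variables, its inverse and their adjoints cost $O(n)$. In these unknowns, $\mathcal P$ is the direct sum of a diagonal matrix and the coarse seven-point Bloch Laplacian. The latter is diagonalized by the coarse-grid matrix $T$ of [11]. □

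## 9. Conclusion

A positive diagonal permittivity matrix is enough for Yee's scheme to compute the bands of every medium satisfying (2), with constant permeability, at the order the scheme has in vacuum. This holds on fine dyadic grids fitted to any Bravais lattice. The eigen-decomposition of the double-curl matrix and the nullspace free formulation are retained. Some reciprocity assumption is necessary, since a real $\mathcal B$ always gives $\lambda_j^h(-\mathbf k)=\lambda_j^h(\mathbf k)$.

The construction is not yet a practical recipe. The refinement factor $M$ is very large, and we report no computations. Operation counts assume exact arithmetic and exclude the local electrostatic problems, which are solved once for all $\mathbf k$ and all bands. The small entries of $\mathcal B$ make it unsuitable for explicit time stepping. Whether Theorem 1 can hold with $c\le\mathcal B\le C$ remains open.

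## Appendix A. Local computation of $\mathcal B$

The layout of Sec. 6 does not depend on $\varepsilon$, and the formulas for the weights make sense without periodicity. Take $\ell_*=C\ell_{N+1}$ with $C$ large. Every matrix used in Secs. 3–5 then satisfies $\|K\|_{\ell_*/2}\le\ell_*^C$, with the same definition of the norm for matrices indexed by edges.

Suppose that $\varepsilon$ and $\tilde\varepsilon$ satisfy (2) and agree on the ball of radius $\ell_*^2$ about $z$. Let $\psi$ be the distance to the complement of that ball, and set

$$|||K|||=\sup_xe^{\psi(x)/\ell_*}\sum_y(|K_{xy}|+|K_{yx}|)e^{|x-y|/\ell_*}.$$

Since $\psi$ is 1-Lipschitz, multiplication by $K'$ on either side increases this norm by a factor of at most $2\|K'\|_{\ell_*/2}$. Deleting weights increases it by at most a constant factor.

Let $u_y$ and $\tilde u_y$ be the solutions of Lemma 1 for the two media. Then

$$(P_\ell-\tilde P_\ell)_{xy}=\sigma\ell^{-2}\int(\tilde\varepsilon-\varepsilon)\nabla u_x\cdot\nabla\tilde u_y.$$

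The integrand vanishes in the ball. By Lemma 1 and Caccioppoli's inequality, the gradients decay exponentially in $L^2$ on the scale $\ell$. Thus $|||P_\ell-\tilde P_\ell|||\le\ell_*^C$ for every scale used. The same argument applies to $q^0$, with the minimizing fields of (12) in place of the gradients.

Each step of Theorem 2 involves a bounded number of sums, products and deletions. It therefore multiplies the bound on the differences by at most $\ell_*^C$. After $N=O(\log\ell_*)$ steps, this bound is $\exp(C\log^2\ell_*)$. The entries of $q$ and the vectors $\mathbf s_e,\mathbf s'_e$ are sums of products of these exponentially decaying entries, with coefficients of polynomial growth. Hence, within distance $\ell_*^2/2$ of $z$, the values of $w^i_{xy}$, $\mathbf s_e$ and $\mathbf s_e'$ for the two media differ by at most $Ce^{-c\ell_*}$. By (11), this is smaller than any fixed power of $\delta$.

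Now compute the weights of the main wires and coils starting at $x$ from the medium that equals $\varepsilon$ within distance $\ell_*^2$ of $x$ and equals $\varepsilon_-I$ elsewhere. Use a fixed rule to select the coil weights. The resulting weights are periodic and satisfy the same upper and lower bounds as before. The coil weights of each edge still sum to $g$. The main weights and the moments $\sum_jg_{e,j}\mathbf v_{e,j}$ change by $O(e^{-c\ell_*})$, so (14) remains valid.

In the original units, each entry of $\mathcal B$ now depends on $\varepsilon$ only within distance

$$2\ell_*^2\delta\le C\delta^{1-4/(p-1)}\le h^{1-\eta}$$

for small $h$. This proves Theorem 1(b).
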